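Claude

*Autonomous unpublished manuscript*

Article

# Privacy-Preserving Distributed Learning at the Trusted-Curator Rate via the Random Data Partition

**Abstract:** Cao, Guo and Zhang studied strongly convex learning from $n$ records divided at random among $K$ workers, under $\mu$-Gaussian differential privacy (GDP) against an onlooker who reads every message. Their error floor grows with the number of iterations and does not decrease with $K$. We propose an algorithm, GDP-LocalMask, and determine the optimal floor. Let $\mathcal E=2\Gamma^2d/(\kappa n^2\mu^2)$, where $\Gamma$ is the gradient bound, $\kappa$ the strong convexity parameter and $d$ the dimension. If the partition is revealed to the onlooker, the expected excess loss is $(1+o(1))K\mathcal E$ for large local samples. If the onlooker sees only the messages, it is $(1+o(1))\mathcal E$. This is the accuracy of a trusted curator, obtained with no shuffler, private channel, shared key or computational assumption. Both constants are sharp in the high-privacy regime. Up to logarithmic factors, the gain of $K$ becomes possible when each worker holds about $d$ records.

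**Keywords:** federated learning; Gaussian differential privacy; random partition; minimax risk

**MSC:** 68P27; 68W15

## 1. Introduction

In federated learning (FL), $K$ workers holding $s$ records each fit a common model by exchanging messages with a server. An FL method should use few rounds, and its messages should disclose little about any record.

Local computation is the usual way to save rounds. DANE [2] and LocalNewton [3] let workers exploit the curvature of their own losses. Distributed versions of SVRG [4–6] compute one global gradient per round and let a single worker take many corrected steps.

For privacy, Cao, Guo and Zhang [1] combined LocalNewton with Gaussian differential privacy (GDP) [7]. In their model the $n=Ks$ records are partitioned uniformly at random, and the adversary is an onlooker, such as the server, who observes the communication. Their Theorems 2 and 3 bound the progress of a round up to two additive terms. The first has order $\Gamma^2/(\kappa\sqrt s)$, and is absent only when there is one local step and all local gradients stay large. The second is caused by the privacy noise and grows with the number of iterations. Neither decreases with $K$.

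Better rates are known elsewhere. Lowy and Razaviyayn [8] showed that, without a trusted server, the optimal excess empirical loss has order $\Gamma^2d/(\kappa Ks^2)$ at a fixed privacy level, up to logarithms. Gao et al. [9] treated the population risk for heterogeneous workers. Auddy, Peng and Paul [10] obtained bounds that match up to logarithms for federated M-estimation under GDP, assuming Lipschitz Hessians. In the strongly convex case, the privacy cost is $K$ times that of a trusted curator [11]. This factor has been removed by adding a resource: a shuffler [8], cryptographic secure aggregation [12], or correlated noise built from shared secrets [13,14]. Random allocation of data is also known to amplify privacy in the approximate and Rényi senses [15,16], but with Gaussian noise alone it does not improve the GDP parameter (Remark 2).

We show that the model of [1] needs no added resource. The lower bounds in [8,10] treat the assignment of records to workers as known to the adversary. An onlooker who sees only the messages does not know it, and the workers can use it to mask their messages. We prove the following.

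1. With the partition concealed, our algorithm is exactly $\mu$-GDP and has expected excess loss at most $(1+13\varepsilon)\mathcal E$, where $\varepsilon$ is a tuning parameter and
$$\mathcal E=\frac{2\Gamma^2d}{\kappa n^2\mu^2}.$$
With the partition revealed, the bound is $(1+13\varepsilon)K\mathcal E$. Under explicit sample size conditions, $O(\log(2+n\mu))$ rounds suffice (Theorems 1 and 2).
2. In both settings, no interactive protocol improves the constant 2 in the high-privacy regime (Theorem 3).
3. The masks need $s$ to exceed $d$ by logarithmic factors. If instead $s\log K\le d$, concealment gains at most a factor of order $\log K$ at a fixed privacy level (Theorem 4).

Fischer and Wright [17] used a random deal of cards as a source of secrecy. Two further difficulties arise here. The values to be masked depend on the same deal as the masks, and GDP allows no additive failure probability. Our local steps follow [4–6], and scaling the noise with the distance between iterates follows [18].

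## 2. GDP-LocalMask

We describe the model and the algorithm, and then state the privacy and convergence results.

### 2.1. Problem Formulation

#### 2.1.1. Some Notations and Symbols

The symbol $\|\cdot\|$ is the Euclidean or spectral norm, and $[n]=\{1,\dots,n\}$. The standard normal distribution function and density are $\Phi$ and $\phi$. We write $\mathbb T=\mathbb R/\mathbb Z$ and $\mathrm e(x)=\exp(2\pi\sqrt{-1}\,x)$. Densities on a torus are relative to the uniform distribution. Logarithms are natural.

#### 2.1.2. Fundamental Problem

For a dataset $X=(x_1,\dots,x_n)$ and a public loss $\ell$, we minimize
$$f(\mathbf w)=\frac1n\sum_{i=1}^nf_i(\mathbf w),\qquad f_i=\ell(\cdot\,;x_i),\qquad \mathbf w\in\mathbb R^d .$$
The minimum value is $f^*$, and $\mathbf w_0$ is a public starting point.

#### 2.1.3. Data Distribution

Let $K\ge2$, and let $\pi:[K]\times[s]\to[n]$ be a uniformly random bijection, independent of $X$. Worker $k$ knows the indices in $\mathcal S_k=\{\pi(k,1),\dots,\pi(k,s)\}$ and the corresponding records.

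A *protocol* is a finite sequence of public messages. A worker's message depends on the earlier messages, its own indices and records, and its own independent coins. The server's messages depend only on the earlier messages and public coins. The output is a function of the transcript $Y$.

### 2.2. Gaussian Differential Privacy

**Definition 1.** Let $G_\mu(p)=\Phi(\Phi^{-1}(p)+\mu)$. Distributions $P,P'$ are *$\mu$-close* if $P(A)\le G_\mu(P'(A))$ and $P'(A)\le G_\mu(P(A))$ for every event $A$. A mechanism is *$\mu$-GDP* if its output laws are $\mu$-close on any two datasets that differ in one record.

The function $G_\mu$ is concave, so mixing $\mu$-close pairs with common weights gives a $\mu$-close pair.

**Lemma 1** ([7]). *Adding $N(0,(\Delta/\mu)^2\mathbf I)$ to a statistic of sensitivity $\Delta$ is $\mu$-GDP. Post-processing preserves GDP. An adaptive composition of $\mu_j$-GDP mechanisms is $(\sum_j\mu_j^2)^{1/2}$-GDP. Every $\mu$-close pair is a post-processing of $N(0,1),N(\mu,1)$, so its Kullback–Leibler divergence is at most $\mu^2/2$ and its affinity $\int\sqrt{dP\,dP'}$ is at least $e^{-\mu^2/8}$.*

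**Definition 2.** A protocol is $\mu$-GDP with *revealed partition* if $X\mapsto Y$ is $\mu$-GDP for every fixed $\pi$. It is $\mu$-GDP with *concealed partition* if $X\mapsto Y$ is $\mu$-GDP when $\pi$ is part of the randomness.

The first notion corresponds to the setting of [8–10]. The second is weaker. It protects against an onlooker who reads all messages, may know all other records, and has unlimited computing power, but is not told $\pi$.

### 2.3. GDP-LocalMask Algorithm

The constants $\kappa,M,B,\Gamma,\chi$ are specified in Section 2.4.1. Choose $0<\varepsilon\le1/10$ and $0<\rho\le\varepsilon^2$. Choose the number of rounds $R$ and of local steps $L$ so that
$$R\ge1+\frac{\log(1+n\mu)}{\log(1/\rho)},\qquad L\ge\frac{16M}{\kappa\rho}.$$
Put $T=RL$, assume $s\ge2T$, and define
$$b=\Big\lfloor\frac s{2T}\Big\rfloor,\qquad m=\Big\lceil\frac{\log(s/\varepsilon)}{\log K}\Big\rceil,\qquad \omega=\frac{2mB}{b\varepsilon\mu},\qquad U=\frac\chi b+\frac{d\omega^2}{\kappa^2},$$
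$$j_0=\frac{4M}\kappa+8U,\qquad \alpha_j=\frac2{\kappa(j+j_0)},\qquad \mu_t=(1-2\varepsilon)\mu\sqrt{(1-\rho)\rho^{R-1-t}}.$$
Below, every $\mathbf z$ is a fresh private standard Gaussian vector.

**Sampling schedule:** The server draws $Tb$ independent uniform elements of $[n]$, and redraws the list if some element occurs more than $m$ times. It renames the distinct elements $1,2,\dots$ in order of first appearance and publishes the result. Worker 1 replaces each label $l$ by $\pi(1,l)$ and cuts the list into multisets $\mathcal B_{t,j}$ of size $b$, for $0\le t<R$ and $0\le j<L$. Only labels $l\le s/2$ occur. The probability of a redraw is at most
$$n\binom{Tb}{m+1}n^{-m-1}\le sK^{-m}\le\varepsilon. \tag{1}$$

**Plain aggregation:** Worker $k$ sends $\mathbf y_t^k=\sum_{i\in\mathcal S_k}\nabla f_i(\mathbf w_t)+(2\Gamma/\mu_t)\mathbf z_t^k$. The server sets $\mathbf g_t=n^{-1}\sum_k\mathbf y_t^k$.

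**Masked aggregation:** Fix any public element $x_0$ of the record space, and let $\mathbf a_{t,i}=\nabla f_i(\mathbf w_t)-\nabla\ell(\mathbf w_t;x_0)$. After $\mathbf w_t$ is known, the server publishes independent uniform vectors $\mathbf v_{t,1},\dots,\mathbf v_{t,n}\in\mathbb T^d$. Worker $k$ sends
$$\mathbf y_t^k=\sum_{i\in\mathcal S_k}\mathbf v_{t,i}+\frac1{8n\Gamma}\Big(\sum_{i\in\mathcal S_k}\mathbf a_{t,i}+\frac{2\Gamma}{\mu_t\sqrt K}\mathbf z_t^k+\frac{\varepsilon\Gamma}{\mu\sqrt K}\boldsymbol\zeta_t^k\Big)\pmod 1, \tag{2}$$
where $\boldsymbol\zeta_t^k$ has fresh private independent coordinates with density $e^{-|x|}/2$. The server sets
$$\mathbf g_t=\nabla\ell(\mathbf w_t;x_0)+8\Gamma\,\operatorname{tri}\Big(\sum_k\mathbf y_t^k-\sum_i\mathbf v_{t,i}\Big). \tag{3}$$
Here $\operatorname{tri}(x)=\arcsin(\sin2\pi x)/(2\pi)$ acts coordinatewise. It is 1-periodic, 1-Lipschitz, and equal to $x$ on $[-1/4,1/4]$.

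**Algorithm 1** GDP-LocalMask

1. Draw the sampling schedule. For $t=0,\dots,R-1$, perform Steps 2–4.
2. Compute and publish $\mathbf g_t$, using plain aggregation in all rounds or masked aggregation in all rounds.
3. Worker 1 sets $\mathbf u_0=\mathbf w_t$ and, for $j=0,\dots,L-1$, computes
$$\mathbf u_{j+1}=\mathbf u_j-\alpha_j\Big(\mathbf g_t+\frac1b\sum_{i\in\mathcal B_{t,j}}\big(\nabla f_i(\mathbf u_j)-\nabla f_i(\mathbf w_t)\big)+\omega\|\mathbf u_j-\mathbf w_t\|\,\mathbf z_{t,j}\Big). \tag{4}$$
4. Worker 1 publishes $\mathbf w_{t+1}$, the average of $\mathbf u_0,\dots,\mathbf u_{L-1}$ with weights proportional to $j+j_0-1$.
5. Output $\mathbf w_R$.

**Remark 1.** Step 3 approximately solves $\nabla f(\mathbf w)-\nabla f(\mathbf w_t)=-\mathbf g_t$. For quadratic $f$, this is the Newton equation with the global Hessian. Every worker message has $d$ coordinates. Masked aggregation also uses $nd$ public random numbers per round.

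### 2.4. Theoretical Results

#### 2.4.1. Assumptions on the Loss Functions

**Assumption 1.** Each $\ell(\cdot\,;x)$ is twice differentiable.

**Assumption 2.** $\nabla^2f\succeq\kappa\mathbf I$, with $\kappa>0$.

**Assumption 3.** $\nabla^2f\preceq M\mathbf I$.

**Assumption 4.** For all $\mathbf w,x,x'$,
$$\|\nabla^2\ell(\mathbf w;x)\|\le B,\qquad \|\nabla\ell(\mathbf w;x)-\nabla\ell(\mathbf w;x')\|\le2\Gamma,\qquad \|\nabla\ell(\mathbf w_0;x)\|\le\Gamma.$$

We take $\kappa\le M\le B$. We put $\chi=B/\kappa$ if the individual losses are convex, and $\chi=B^2/\kappa^2$ otherwise.

These are the assumptions of [1], except that the bound $\|\nabla f_i\|\le\Gamma$ is replaced by two of its consequences. That bound cannot hold on all of $\mathbb R^d$ together with Assumption 2. Our version does hold for ridge-regularized logistic regression with features of norm at most $\Gamma$ and $\mathbf w_0=0$.

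#### 2.4.2. Privacy

The first lemma says that masked messages reveal essentially only their sum. Given integers $h,D\ge1$ and $0<\varsigma\le1$, let $N=\lceil K\sqrt h/\varsigma\rceil$. Call $\mathbf c_1,\dots,\mathbf c_{Kh}\in\mathbb T^D$ *balanced* if
$$\Big|\frac1{Kh}\sum_i\mathrm e(\mathbf q\cdot\mathbf c_i)\Big|\le\frac12\qquad\text{for all }\mathbf q\in\mathbb Z^D\text{ with }0<\|\mathbf q\|_\infty\le2N.$$
This is a small-bias condition in the sense of [19].

**Lemma 2.** *Let $\mathbf c_1,\dots,\mathbf c_{Kh}$ be balanced, and let $(A_1,\dots,A_K)$ be a uniform partition of $[Kh]$ into sets of size $h$. Independently, let $\mathbf W_1,\dots,\mathbf W_K$ be i.i.d., each the sum of a centered Gaussian with covariance $\succeq\varsigma^2\mathbf I$ and an independent vector. Let $p$ be the continuous density of $(\sum_{i\in A_k}\mathbf c_i+\mathbf W_k)_{k\le K}$ modulo 1, and $\psi$ that of $\sum_k\mathbf W_k$ modulo 1. If $0<\eta\le1$ and*
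$$K(Kh+1)e^{-h/4}(1+\sqrt K/\varsigma)^D\le\eta/4, \tag{5}$$
*then for every $\mathbf y\in(\mathbb T^D)^K$,*
$$e^{-\eta}\le\frac{p(\mathbf y)}{\psi(\sum_k\mathbf y^k-\sum_i\mathbf c_i)}\le e^\eta .$$

**Proof.** See Appendix B.1. □

The second lemma removes the small probability that the masks are not balanced. It plays the role that purification plays for pure differential privacy [20].

**Lemma 3.** *Let $\eta=\varepsilon\mu\phi(\mu)/4$, $\tau>0$ and $\delta\le\eta\,\Phi(-\mu-2\tau/\mu)$. Suppose that:*

*(i) $P_\circ$ and $P'_\circ$ are $(1-\varepsilon)\mu$-close;*

*(ii) on every event, $P\le e^\eta P_\circ+\delta$ and $P_\circ\le e^\eta P+\delta$, and likewise for $P',P'_\circ$;*

*(iii) on every event, $P\le e^\tau G_{\mu/2}(P')$ and $P'\le e^\tau G_{\mu/2}(P)$.*

*Then $P$ and $P'$ are $\mu$-close.*

**Proof.** See Appendix B.2. □

**Theorem 1.** *Let Assumptions 1 and 4 hold.*

*(a) With plain aggregation, Algorithm 1 is $\mu$-GDP with revealed partition.*

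*(b) There is an absolute constant $C_0$ such that, if*
$$s\ge C_0\Big(dR\log\frac{n(\mu+\mu^{-1})}\varepsilon+\frac{dR^2}{\varepsilon^2}+\mu^2\Big), \tag{6}$$
*then with masked aggregation Algorithm 1 is $\mu$-GDP with concealed partition. This remains true if the onlooker is told $\pi(k,l)$ for all $k$ and all $l\le s/2$.*

**Proof.** See Appendix C.1. □

**Remark 2.** Concealment gives no GDP gain to the ordinary Gaussian mechanism. Suppose each worker sends a scalar sum plus $N(0,\sigma^2)$ noise. Compare the all-zero dataset with one having a single entry $\Delta>0$. The first message exceeds $t$ with probabilities $\Phi(-t/\sigma)$ and at least $K^{-1}\Phi((\Delta-t)/\sigma)$, respectively. Letting $t\to\infty$ forces $\mu\ge\Delta/\sigma$.

#### 2.4.3. Convergence Analysis

Let $\mathbb E_0$ denote expectation when the schedule is drawn once and never redrawn. Define
$$e_t=\big(\mathbb E_0[f(\mathbf w_t)-f^*]\big)^{1/2},\qquad \nu_t=\Big(\frac{\mathbb E_0\|\mathbf g_t-\nabla f(\mathbf w_t)\|^2}{2\kappa}\Big)^{1/2}.$$

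**Lemma 4.** *Let Assumptions 1–4 hold, and suppose that*
$$s\ge\max\Big\{2T,\ \frac{256R\chi}{\rho^2},\ \frac{64\,mB\sqrt{RdT}}{\kappa\rho\varepsilon\mu}\Big\}. \tag{7}$$
*Then $e_{t+1}\le\rho e_t+(1+\rho)\nu_t$ for $0\le t<R$.*

**Proof.** See Appendix B.3. □

**Theorem 2.** *Let Assumptions 1–4 and (7) hold. With the expectation taken over the partition and all coins,*
$$\mathbb E[f(\mathbf w_R)-f^*]\le(1+13\varepsilon)\cdot\begin{cases}\dfrac{2\Gamma^2d}{\kappa Ks^2\mu^2}=K\mathcal E&\text{for plain aggregation},\\[3mm] \dfrac{2\Gamma^2d}{\kappa K^2s^2\mu^2}=\mathcal E&\text{for masked aggregation}.\end{cases}$$

**Proof.** See Appendix C.2. □

**Remark 3.** In contrast to Theorems 2 and 3 of [1], the bound has no local computation term and does not involve $T$, $L$, $M$ or $B$. It bounds the final error in expectation, whereas [1] bounds one round with high probability. For convex losses, constant $\varepsilon,\rho$ and the smallest allowed $R,L$, condition (7) reads $s\gtrsim B/\kappa+B\sqrt{dT}/(\kappa\mu)$ up to logarithms. These terms correspond to the requirements that control the local Hessians and the Hessian noise in [1]. If $\mu$ is also constant, (6) holds once $s\ge Cd\log^2n$.

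**Remark 4.** The number of rounds does not depend on $M/\kappa$. If $d,B/\kappa,\mu,\varepsilon$ are fixed and $K\le s^{O(1)}$, then $\rho=s^{-1/3}$ satisfies (6) and (7) for large $s$, and $R=O(1)$ rounds suffice.

## 3. Optimality

We test Theorem 2 against arbitrary protocols, with no limit on rounds, message length or computation. We use the loss
$$\ell(\mathbf w;\mathbf x)=\frac\kappa2\|\mathbf w\|^2-\Gamma\,\mathbf x\cdot\mathbf w,\qquad\|\mathbf x\|\le1,\qquad\mathbf w_0=0. \tag{8}$$
It satisfies Assumptions 1–4 for all $B\ge M\ge\kappa$. The *risk* of a protocol is the supremum over datasets of its expected excess loss.

### 3.1. The Leading Constant

**Theorem 3.** *For $r>d$, let*
$$\gamma(r)=\frac{\mu^2/4}{e^{\mu^2/4}(1-d/r)^{-2}-1}.$$
*For the loss (8), every $\mu$-GDP protocol with revealed partition has risk at least $\gamma(s)K\mathcal E$ if $s>d$. Every $\mu$-GDP mechanism, and hence every $\mu$-GDP protocol with concealed partition, has risk at least $\gamma(n)\mathcal E$ if $n>d$.*

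**Proof.** See Appendix C.3. □

**Corollary 1.** *Consider a sequence of problems with $\mu\to0$ and $s\mu^2/d\to\infty$, along which (6) and (7) hold with $\varepsilon\to0$. The minimax risk under Assumptions 1–4 is $(1+o(1))K\mathcal E$ with revealed partition and $(1+o(1))\mathcal E$ with concealed partition.*

**Proof.** Both $\gamma(s)$ and $\gamma(n)$ tend to 1. Apply Theorems 1–3. □

One such sequence has fixed $d$ and $B/\kappa$, with $K\le s^{O(1)}$, $\mu=s^{-1/4}$, $\varepsilon=1/\log s$ and $\rho=\varepsilon^2$. The bounds are close at moderate privacy levels too: for $\mu=1$, the limit of $\gamma(r)$ as $r/d\to\infty$ exceeds $0.88$.

### 3.2. The Local Sample Size

**Theorem 4.** *There is an absolute constant $c>0$ such that, for the loss (8), every $\mu$-GDP protocol with concealed partition has risk at least*
$$\frac{c\,\Gamma^2}\kappa\min\Big\{1,\ \frac1{n\big((K^2e^{\mu^2})^{s/d}-1\big)}\Big\}.$$

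**Proof.** See Appendix C.4. □

**Remark 5.** If $\mu\le1$ and $s\log K\le d$, this bound has order at least $(\Gamma^2/\kappa)\min\{1,d/(Ks^2\log K)\}$. For fixed $\mu$, that is within a factor $O(\log K)$ of the rate with revealed partition. Thus, for fixed $\mu\le1$ and $B/\kappa$, the change from $1/K$ to $1/K^2$ occurs between $s\asymp d/\log K$ and $s\asymp d\log^2n$.

## 4. Conclusions

We replaced the error floor of [1] by the minimax floor, including its leading constant in the high-privacy regime. The floor depends on whether the onlooker knows the random partition. When it does not, the workers can match a trusted curator over a public channel.

This gain has limits. Theorem 1(b) assumes that all parties follow the protocol, and it does not cover an adversary who dealt the records or colludes with workers. Theorem 1(a) applies when the partition may be known. We have not closed the logarithmic gap in Remark 5, optimized the constants in (6) and (7), or run experiments.

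## Appendix A. Some Auxiliary Lemmas

**Lemma A1.** *Fix the partition. If the workers' data blocks are independent, they remain independent given the transcript.*

**Proof.** Include each worker's coins in its block. Given the earlier messages, the next message depends on at most one block. Conditioning on it therefore preserves the product form of the joint law. Induct on the messages. □

**Lemma A2** ([21,22]). *Let $\mathsf h$ denote differential entropy.*

*(a) (Entropy power and maximum entropy.) If $\mathbf V$ is a sum of $s$ independent uniform vectors on $[-1,1]^d$, then $e^{2\mathsf h(\mathbf V)/d}\ge4s$. For any observation $O$,*
$$\mathbb E\|\mathbf V-\mathbb E[\mathbf V|O]\|^2\ge\frac d{2\pi e}\,e^{2\mathsf h(\mathbf V|O)/d}.$$

*(b) (Donsker–Varadhan.) For bounded $g$, $\mathbb E_Pg\le\mathrm{KL}(P\|P')+\log\mathbb E_{P'}e^g$.*

*(c) (Van Trees.) Let $\boldsymbol\theta$ have independent coordinates with density $2\cos^2(\pi\theta)$ on $[-1/2,1/2]$. In a regular model whose Fisher information has trace at most $J$, every estimator satisfies $\mathbb E\|\hat{\boldsymbol\theta}-\boldsymbol\theta\|^2\ge d^2/(J+4\pi^2d)$.*

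## Appendix B. The Proofs of the Lemmas

### Appendix B.1. The Proof of Lemma 2

**Proof.** Let $\mathbf G_k$ be the Gaussian part of $\mathbf W_k$, and let $\bar{\mathbf G}$ be the average of the $\mathbf G_k$. The vector
$$\mathbf V=\Big(\sum_{i\in A_k}\mathbf c_i+\mathbf G_k-\bar{\mathbf G}\Big)_{k\le K}\pmod1$$
lies in a fixed coset of the group $\mathcal H=\{\mathbf y:\sum_k\mathbf y^k=0\}$. We show that it is nearly uniform on this coset.

The characters of $\mathcal H$ are indexed by tuples $(\mathbf q_1,\dots,\mathbf q_K)\in(\mathbb Z^D)^K$ modulo constant tuples. For each nontrivial character, choose a representative in which $0$ is a most frequent entry. Let $r\in[1,K-1]$ be its number of nonzero entries, and $\bar{\mathbf q}$ its average entry. By Cauchy–Schwarz,
$$\sum_k\|\mathbf q_k-\bar{\mathbf q}\|^2\ge\Big(1-\frac rK\Big)\sum_k\|\mathbf q_k\|^2\ge\frac1K\sum_k\|\mathbf q_k\|^2.$$
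With $a=\pi^2\varsigma^2/K$, the corresponding Fourier coefficient of $\mathbf V$ therefore has modulus at most
$$|\Psi|\,e^{-2a\sum_k\|\mathbf q_k\|^2},\qquad\Psi=\mathbb E\prod_k\prod_{i\in A_k}\mathrm e(\mathbf q_k\cdot\mathbf c_i). \tag{A1}$$
Put $H=Kh$ and $\beta=(H+1)e^{-h/4}$. We claim that (A1) is at most $\beta^re^{-a\sum_k\|\mathbf q_k\|^2}$.

If some $\|\mathbf q_k\|_\infty>N$, the claim follows from $|\Psi|\le1$ and $aN^2\ge Kh\ge rh/4$.

Otherwise, let $\mathbf q^{(1)},\dots,\mathbf q^{(J)}$ be the distinct entries, with relative frequencies $p_1,\dots,p_J$. Then $J-1\le r$ and $\max_lp_l=1-r/K$. Consider the polynomial
$$\prod_{i=1}^H\Big(\sum_{l=1}^Jp_lz_l\,\mathrm e(\mathbf q^{(l)}\cdot\mathbf c_i)\Big).$$
Its coefficient at $\prod_lz_l^{Hp_l}$ equals $\Psi$ times the probability that a multinomial vector with parameters $(H;p_1,\dots,p_J)$ equals its mean. The mean is an integer vector and hence a mode [21, Section 11.1]. So this probability is at least $(H+1)^{-(J-1)}\ge(H+1)^{-r}$.

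When all $|z_l|=1$, balance gives
$$\frac1H\sum_i\Big|\sum_lp_lz_l\,\mathrm e(\mathbf q^{(l)}\cdot\mathbf c_i)\Big|^2\le\sum_lp_l^2+\frac12\Big(1-\sum_lp_l^2\Big)\le1-\frac r{2K}.$$
By the arithmetic–geometric mean inequality, the polynomial then has modulus at most $(1-r/(2K))^{H/2}\le e^{-rh/4}$. Cauchy's formula gives the same bound for its coefficients. Hence $|\Psi|\le\beta^r$, which proves the claim.

Next,
$$\Theta:=\sum_{\mathbf q\in\mathbb Z^D}e^{-a\|\mathbf q\|^2}\le\big(1+\sqrt{\pi/a}\big)^D\le(1+\sqrt K/\varsigma)^D.$$
By (5), the moduli of the nontrivial Fourier coefficients sum to at most $(1+\beta\Theta)^K-1\le e^{\eta/4}-1\le\eta/2$. Thus $\mathbf V$ has a density on its coset with values in $[1-\eta/2,1+\eta/2]\subset[e^{-\eta},e^\eta]$.

The vector in the lemma is $\mathbf V+(\bar{\mathbf G}+\mathbf W_k-\mathbf G_k)_k$. The second summand is independent of $\mathbf V$, and its components add up to $\sum_k\mathbf W_k$. If $\mathbf V$ were uniform on its coset, the result would be invariant under $\mathcal H$ and would have density $\psi(\sum_k\mathbf y^k-\sum_i\mathbf c_i)$. Convolution preserves the bounds $e^{\pm\eta}$ between measures. Both densities are continuous, so the bounds hold at every point. □

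### Appendix B.2. The Proof of Lemma 3

**Proof.** By symmetry, suppose for a contradiction that $P'(A)=\Phi(z)$ and $P(A)=\Phi(z')$ with $z'>z+\mu$. By (iii), $P$ and $P'$ have the same null sets, so $z$ and $z'$ are finite. Passing to $A^c$ and exchanging $P,P'$ replaces $(z,z')$ by $(-z',-z)$. We may therefore assume $z+z'\le0$, and so $z<0$. We use two facts: $(\log\Phi)'$ is decreasing, and $(\log\Phi)'(x)\ge-x$.

Suppose first that $z\le-\mu-2\tau/\mu$. Then $(\log\Phi)'\ge2\tau/\mu$ on $[z+\mu/2,z+\mu]$. By (iii), $P(A)\le e^\tau\Phi(z+\mu/2)\le\Phi(z+\mu)$, a contradiction.

Otherwise $\delta\le\eta\Phi(z)$. Since $(\log\Phi)'\ge\phi(\mu)$ on $(-\infty,\mu]$, every $x\in[z,\mu-\varepsilon\mu/2]$ satisfies
$$e^\eta\Phi(x)+\delta\le e^{2\eta}\Phi(x)\le\Phi(x+\varepsilon\mu/2).$$
Applying (ii), (i) and (ii) in turn gives
$$P'_\circ(A)\le\Phi(z+\varepsilon\mu/2),\qquad P_\circ(A)\le\Phi(z+\mu-\varepsilon\mu/2),\qquad P(A)\le\Phi(z+\mu).$$
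This is again a contradiction. □

### Appendix B.3. The Proof of Lemma 4

**Proof.** Given its pattern of equalities, an i.i.d. uniform sequence is a uniform injective filling of that pattern. Since $\pi(1,\cdot)$ is a uniform injection, the batch entries are i.i.d. uniform on $[n]$ under $\mathbb E_0$. The error $\boldsymbol\xi=\mathbf g_t-\nabla f(\mathbf w_t)$ depends only on $\mathbf w_t$ and the sum of the workers' noises, because the masks cancel in (3). Hence each batch is independent of $\boldsymbol\xi$ and of the preceding iterates.

Condition on $\mathbf w_t$ and $\boldsymbol\xi$. Let $F(\mathbf w)=f(\mathbf w)+\boldsymbol\xi\cdot\mathbf w$, with minimizer $\mathbf w^\circ$, and put $\Delta(\mathbf w)=F(\mathbf w)-F(\mathbf w^\circ)$. Strong convexity gives
$$\|\mathbf u-\mathbf w_t\|^2\le\frac4\kappa\big(\Delta(\mathbf u)+\Delta(\mathbf w_t)\big).$$
We also have
$$\frac1n\sum_i\|\nabla f_i(\mathbf u)-\nabla f_i(\mathbf w_t)\|^2\le4\kappa\chi\big(\Delta(\mathbf u)+\Delta(\mathbf w_t)\big).$$
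For $\chi=B^2/\kappa^2$, this follows from the preceding display. For convex losses, it follows from the standard bound $n^{-1}\sum_i\|\nabla f_i(\mathbf u)-\nabla f_i(\mathbf w^\circ)\|^2\le2B\Delta(\mathbf u)$ of [4], applied to the functions $f_i(\mathbf w)+\boldsymbol\xi\cdot\mathbf w$.

So the direction in (4) has conditional mean $\nabla F(\mathbf u_j)$ and total variance at most $4\kappa U(\Delta(\mathbf u_j)+\Delta(\mathbf w_t))$. Write $r_j=\mathbb E_0\|\mathbf u_j-\mathbf w^\circ\|^2$ and $\Delta_j=\mathbb E_0\Delta(\mathbf u_j)$, still conditionally. We have
$$\nabla F(\mathbf u)\cdot(\mathbf u-\mathbf w^\circ)\ge\Delta(\mathbf u)+\frac\kappa2\|\mathbf u-\mathbf w^\circ\|^2,\qquad\|\nabla F\|^2\le2M\Delta,\qquad\alpha_j(2M+4\kappa U)\le1.$$
Expanding the square in $r_{j+1}$ therefore yields
$$r_{j+1}\le(1-\alpha_j\kappa)r_j-\alpha_j\Delta_j+4\kappa U\alpha_j^2\Delta_0.$$
With $l=j+j_0$, multiplication by $(l-1)/\alpha_j$ gives
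$$(l-1)\Delta_j\le\frac\kappa2\big((l-1)(l-2)r_j-l(l-1)r_{j+1}\big)+8U\Delta_0.$$
Sum over $j<L$ and use $\kappa r_0/2\le\Delta_0$. The weights $l-1$ add up to at least $L^2/2$, so Jensen's inequality gives
$$\mathbb E_0\Delta(\mathbf w_{t+1})\le\Big(\frac{2j_0^2}{L^2}+\frac{16U}L\Big)\Delta(\mathbf w_t).$$
Since $bL\ge s/(4R)$, condition (7) implies
$$\frac UL\le\frac{4R\chi}s+\frac{64RdTm^2B^2}{s^2\kappa^2\varepsilon^2\mu^2}\le\frac{\rho^2}{32},\qquad\frac{j_0}L\le\frac\rho4+\frac{\rho^2}4\le\frac\rho2.$$
Consequently,
$$\mathbb E_0\Delta(\mathbf w_{t+1})\le\rho^2\Delta(\mathbf w_t). \tag{A2}$$

It remains to compare $F$ with $f$. Since $\nabla f(\mathbf w^\circ)=-\boldsymbol\xi$, we have $f(\mathbf w^\circ)-f^*\le\|\boldsymbol\xi\|^2/(2\kappa)$. Also $\|\mathbf w-\mathbf w^\circ\|^2\le2\Delta(\mathbf w)/\kappa$. Thus
$$f(\mathbf w)-f^*=\Delta(\mathbf w)-\boldsymbol\xi\cdot(\mathbf w-\mathbf w^\circ)+f(\mathbf w^\circ)-f^*\le\Big(\sqrt{\Delta(\mathbf w)}+\frac{\|\boldsymbol\xi\|}{\sqrt{2\kappa}}\Big)^2.$$
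The same inequality holds with $f-f^*$ and $\Delta$ exchanged. Remove the conditioning and combine these two inequalities with (A2). Minkowski's inequality gives $e_{t+1}\le\rho(e_t+\nu_t)+\nu_t$. □

## Appendix C. The Proofs of Main Theorems

### Appendix C.1. The Proof of Theorem 1

**Proof.** Fix neighboring datasets $X,X'$ and the schedule. Enlarge the transcript by the vectors
$$\mathbf o_{t,j}=\mathbf z_{t,j}+\frac{\sum_{i\in\mathcal B_{t,j}}(\nabla f_i(\mathbf u_j)-\nabla f_i(\mathbf w_t))}{b\omega\|\mathbf u_j-\mathbf w_t\|},$$
where the fraction is zero if $\mathbf u_j=\mathbf w_t$. Together with the aggregation messages, these vectors determine all iterates.

If the changed record occurs $m_{t,j}$ times in $\mathcal B_{t,j}$, the fraction has sensitivity at most $2m_{t,j}B/(b\omega)=m_{t,j}\varepsilon\mu/m$. Since $\sum_{t,j}m_{t,j}\le m$, the squared GDP parameters of these releases sum to at most $\varepsilon^2\mu^2$. Moreover,
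$$\sum_t\mu_t^2+\varepsilon^2\mu^2\le\big((1-2\varepsilon)^2+\varepsilon^2\big)\mu^2\le(1-\varepsilon)^2\mu^2. \tag{A3}$$

(a) For fixed $\pi$, the aggregation messages of round $t$ are $\mu_t$-GDP given the past. Lemma 1 and (A3) prove the claim.

(b) Also fix $\pi(k,l)$ for all $k$ and $l\le s/2$. This fixes the batches. The remaining $Kh$ indices, where $h=\lceil s/2\rceil$, are partitioned uniformly; call them *hidden*. Let $P_X$ be the resulting law of $(\mathbf v,\mathbf y,\mathbf o)$. By mixing, it suffices to show that $P_X$ and $P_{X'}$ are $\mu$-close. We verify the hypotheses of Lemma 3 with
$$D=dR,\qquad\varsigma=\frac1{4n(1+\mu)\sqrt K},\qquad\tau=\frac{2R\mu\sqrt{Kd}}\varepsilon,\qquad\delta=4(4N+1)^De^{-Kh/16}.$$
The Gaussian noise in (2) has standard deviation at least $\varsigma$ in each coordinate.

*Numerical conditions.* Let $\Lambda=\log(n(\mu+\mu^{-1})/\varepsilon)$. The logarithms of $K(Kh+1)$, $1+\sqrt K/\varsigma$ and $4N+1$ are $O(\Lambda)$, and $\log(1/\eta)=O(\Lambda+\mu^2)$. Since $\Phi(-x)\ge\phi(x+1)\ge e^{-x^2-2}$ for $x\ge0$,
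$$-\log\Phi(-\mu-2\tau/\mu)\le2\mu^2+32KdR^2/\varepsilon^2+2.$$
For a large absolute $C_0$, condition (6) therefore implies both (5) and the bound on $\delta$ in Lemma 3.

*Hypothesis (i).* Define an ideal protocol with the same public vectors and local steps. In round $t$, a curator releases $\sum_i\mathbf a_{t,i}+(2\Gamma/\mu_t)\mathbf z$. It adds the $K$ Laplace terms of (2), divides by $8n\Gamma$, and adds $\sum_i\mathbf v_{t,i}$ modulo 1. It then draws $(\mathbf y_t^k)_k$ uniformly among the tuples with this sum. This aggregation step is $\mu_t$-GDP. By (A3), the ideal laws $P_X^\circ,P_{X'}^\circ$ are $(1-\varepsilon)\mu$-close.

*Hypothesis (ii).* Put $\mathbf c_{t,i}=\mathbf v_{t,i}+\mathbf a_{t,i}/(8n\Gamma)$ modulo 1, and stack these over $t$ to form $\mathbf c_i\in\mathbb T^D$. For fixed $X$, the $\mathbf c_i$ are functions of the transcript. Let $\varphi_t$ be the density modulo 1 of one worker's noise in (2), and let $\psi_t$ be its $K$-fold convolution. The densities of $P_X$ and $P_X^\circ$ are, respectively,
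$$\Omega_X\cdot\mathbb E_\pi\prod_{t,k}\varphi_t\Big(\mathbf y_t^k-\sum_{i\in\mathcal S_k}\mathbf c_{t,i}\Big)\qquad\text{and}\qquad\Omega_X\cdot\prod_t\psi_t\Big(\sum_k\mathbf y_t^k-\sum_i\mathbf c_{t,i}\Big).$$
Here $\mathbb E_\pi$ averages over the hidden assignment with the transcript held fixed. The factor $\Omega_X$ is the product of the Gaussian densities of the $\mathbf o_{t,j}$, and does not depend on that assignment.

Fix a transcript for which the hidden $\mathbf c_i$ are balanced. Apply Lemma 2 after subtracting the contributions of the other indices from $\mathbf y$. The two densities are then within a factor $e^{\pm\eta}$ at this transcript. Because Lemma 2 is pointwise, the dependence of later $\mathbf c_{t,i}$ on earlier messages causes no difficulty.

Under both laws, the vectors $\mathbf v_{t,i}$ are drawn after the $\mathbf a_{t,i}$ are determined. Hence all $\mathbf c_{t,i}$ are independent and uniform. For fixed $\mathbf q\ne0$, Hoeffding's inequality for the real and imaginary parts shows that the balance inequality fails with probability at most $4e^{-Kh/16}$. By a union bound, the hidden vectors are unbalanced with probability at most $\delta$ under either law. This proves (ii) for $X$, and the same argument applies to $X'$.

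*Hypothesis (iii).* Fix all of $\pi$. Consider the hybrid protocol that uses $X'$ in (2) and $X$ in (4). Changing one record changes one worker's sum by at most $2\Gamma\sqrt d$ in $\ell_1$ norm. Such a shift multiplies the Laplace density in (2) by at most $e^{\tau/R}$. This bound survives convolution and reduction modulo 1. The transcript density under $X$ is therefore at most $e^\tau$ times the hybrid density.

The hybrid differs from the protocol run on $X'$ only in the $\mathbf o_{t,j}$, so their laws are $\varepsilon\mu$-close. Averaging over the hidden assignment and using concavity gives
$$P_X(A)\le e^\tau G_{\varepsilon\mu}(P_{X'}(A))\le e^\tau G_{\mu/2}(P_{X'}(A)).$$
The reverse inequality is symmetric. Lemma 3 completes the proof. □

### Appendix C.2. The Proof of Theorem 2

**Proof.** Let $\mathcal E'=K\mathcal E$ for plain aggregation and $\mathcal E'=\mathcal E$ for masked aggregation. In the plain case, $\nu_t^2=\mathcal E'\mu^2/\mu_t^2$.

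In the masked case, every coordinate of $\sum_i\mathbf a_{t,i}/(8n\Gamma)$ lies in $[-1/4,1/4]$. By the properties of $\operatorname{tri}$, each coordinate of $n(\mathbf g_t-\nabla f(\mathbf w_t))$ is no larger in modulus than the corresponding coordinate of the total noise inside the parentheses of (2). That noise has variance $4\Gamma^2/\mu_t^2+2\varepsilon^2\Gamma^2/\mu^2$. In both cases, therefore,
$$\nu_t^2\le(1+\varepsilon^2)\,\mathcal E'\mu^2/\mu_t^2.$$

Assumptions 2 and 4 give $e_0^2\le\Gamma^2/(2\kappa)$. By the choice of $R$, we have $\rho^Re_0\le\varepsilon^2\sqrt{\mathcal E'}$. Iterating Lemma 4 yields
$$e_R\le\rho^Re_0+(1+\rho)\sum_{t<R}\rho^{R-1-t}\nu_t\le\Big(\varepsilon^2+\frac{(1+\rho)\sqrt{1+\varepsilon^2}}{(1-2\varepsilon)\sqrt{1-\rho}\,(1-\sqrt\rho)}\Big)\sqrt{\mathcal E'}.$$
By (1), redrawing the schedule amounts to conditioning on an event of probability at least $1-\varepsilon$. The excess loss is nonnegative and $\rho\le\varepsilon^2$, so
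$$\mathbb E[f(\mathbf w_R)-f^*]\le\frac{e_R^2}{1-\varepsilon}\le\frac{(1+\varepsilon^2)^5}{(1-2\varepsilon)^2(1-\varepsilon^2)(1-\varepsilon)^3}\,\mathcal E'.$$
The last fraction is convex in $\varepsilon$, because its power series has nonnegative coefficients. It equals 1 at $\varepsilon=0$ and is below $2.3$ at $\varepsilon=1/10$. Hence it is at most $1+13\varepsilon$. □

### Appendix C.3. The Proof of Theorem 3

**Proof.** Let $\hat{\mathbf w}$ be the output, $\hat{\mathbf x}=\kappa\hat{\mathbf w}/\Gamma$, and $\bar{\mathbf x}$ the mean record. For the loss (8),
$$f(\hat{\mathbf w})-f^*=\frac{\Gamma^2}{2\kappa}\|\hat{\mathbf x}-\bar{\mathbf x}\|^2. \tag{A4}$$
Fix $\pi$. Draw the records independently and uniformly from the $2d$ signed coordinate vectors. Let $J$ list the coordinate axis of every record, and put $O=(Y,J)$. Let $N_{kj}$ count worker $k$'s records on axis $j$, and let $C_{kj}$ count those with positive sign. Then $n\bar x_j=\sum_k(2C_{kj}-N_{kj})$. Lemma A1, applied given $J$, yields
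$$\mathbb E\|\hat{\mathbf x}-\bar{\mathbf x}\|^2\ge\frac4{n^2}\sum_{k,j}\mathbb E\operatorname{Var}(C_{kj}\mid O). \tag{A5}$$

We bound each term by a shift argument of Weiss–Weinstein type [23]. Fix $k,j$, drop these subscripts, and let $V=\mathbb E\operatorname{Var}(C\mid O)$. Let $p(c,o)$ be the joint density of $(C,O)$. Put $q(c,o)=p(c-1,o)$ and $A=\int\sqrt{pq}$, where integrals include the sum over $c\in\mathbb Z$.

The function $g(c,o)=c-\mathbb E[C\mid O=o]$ has mean 0 and variance $V$ under $p$. The same is true of $g-1$ under $q$. By Cauchy–Schwarz,
$$A=\int g\sqrt p\,(\sqrt q-A\sqrt p)-\int(g-1)\sqrt q\,(\sqrt p-A\sqrt q)\le2\sqrt{V(1-A^2)}.$$
Thus $4V\ge1/(A^{-2}-1)$.

Given $J$, the count $C$ has the $\mathrm{Binomial}(N,1/2)$ mass function $\beta$. The data conditioned on $C=c$ and on $C=c+1$ can be coupled to differ in one record, by flipping a uniformly chosen negative sign among these $N$ records. The corresponding laws of $Y$ are therefore $\mu$-close and have affinity at least $e^{-\mu^2/8}$. Comparing geometric and harmonic means gives
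$$\sum_c\sqrt{\beta(c)\beta(c+1)}\ge\sum_c2\beta(c)\frac{N-c}{N+1}=1-\frac1{N+1}.$$
Since $N\sim\mathrm{Binomial}(s,1/d)$, we have $\mathbb E(N+1)^{-1}\le d/s$. Hence $A\ge e^{-\mu^2/8}(1-d/s)$.

Substituting into (A5) and (A4), and averaging over $\pi$, gives the bound $\gamma(s)K\mathcal E$. The argument is also valid for a single worker holding all $n$ records. That case covers every $\mu$-GDP mechanism and gives $\gamma(n)\mathcal E$. □

### Appendix C.4. The Proof of Theorem 4

**Proof.** By (A4), it suffices to bound $\mathcal M=\sup_X\mathbb E\|\hat{\mathbf x}-\bar{\mathbf x}\|^2$. The order of a worker's indices can be absorbed into its coins. So the protocol depends on $\pi$ only through $\Pi=(\mathcal S_1,\dots,\mathcal S_K)$, whose entropy is at most $n\log K$.

Suppose the records are i.i.d. Let $Z_k$ list worker $k$'s records in index order, and put $O=(Y,\Pi)$. The $Z_k$ are independent of each other and of $\Pi$. By Lemma A1, they are also independent given $O$.

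Independence of the records and Lemma 1 give $I(X;Y)\le\sum_iI(x_i;Y\mid X_{-i})\le n\mu^2/2$. Therefore, with $\iota=s(\mu^2/2+\log K)$,
$$\sum_kI(Z_k;O)\le I(X;Y\mid\Pi)\le I(X;Y)+H(\Pi)\le K\iota. \tag{A6}$$
We apply this to two priors.

*First prior.* Let $\sqrt d\,\mathbf x_i$ be uniform on $[-1,1]^d$, and put $\mathbf V_k=\sqrt d\sum_{i\in\mathcal S_k}\mathbf x_i$. Conditional independence, Lemma A2(a), Jensen's inequality and (A6) give
$$\mathcal M\ge\frac1{dn^2}\sum_k\mathbb E\|\mathbf V_k-\mathbb E[\mathbf V_k|O]\|^2\ge\frac{2s}{\pi en^2}\sum_ke^{-2I(Z_k;O)/d}\ge\frac2{\pi en}e^{-2\iota/d}. \tag{A7}$$

*Second prior.* Given $\boldsymbol\theta\in[-1/2,1/2]^d$, let the coordinates of $\sqrt d\,\mathbf x_i$ be independent signs with means $\theta_j$. We bound Fisher information by mutual information, as in [24]. The score $\mathbf S_k$ of $Z_k$ has coordinates $\sum_{i\in\mathcal S_k}(\sqrt d\,x_{ij}-\theta_j)/(1-\theta_j^2)$. By Hoeffding's lemma, $\mathbb E_\theta e^{\mathbf a\cdot\mathbf S_k}\le e^{s\|\mathbf a\|^2}$ for all $\mathbf a$. Applying Lemma A2(b) to the posterior of $Z_k$ and optimizing over $\mathbf a$ gives
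$$\mathbb E_\theta\big\|\mathbb E_\theta[\mathbf S_k|O]\big\|^2\le4s\,I_\theta(Z_k;O).$$

The score of $O$ is $\sum_k\mathbb E_\theta[\mathbf S_k|O]$. Its summands are orthogonal, because the $\mathbf S_k$ are centered, independent, and independent given $O$. By (A6), the Fisher information of $O$ has trace at most $4n\iota$. The model is regular, being a finite mixture with smooth positive weights.

Apply Lemma A2(c) to $\sqrt d\,\hat{\mathbf x}$, and use $\mathbb E\|\bar{\mathbf x}-\boldsymbol\theta/\sqrt d\|^2\le1/n$. This gives
$$2\mathcal M+\frac2n\ge\frac d{4n\iota+4\pi^2d}. \tag{A8}$$

*Conclusion.* Note that $e^{2\iota/d}=(K^2e^{\mu^2})^{s/d}$. If $\iota\ge d$, then $e^{-2\iota/d}\ge\frac12(e^{2\iota/d}-1)^{-1}$, and (A7) proves the theorem. If $\iota<d$, then (A7) gives $1/n=O(\mathcal M)$. So (A8) gives $\mathcal M\ge c'\min\{1,d/(n\iota)\}$ for an absolute $c'>0$. The theorem follows because $d/\iota\ge2/(e^{2\iota/d}-1)$. □
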